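\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On Gaussian accuracy of sequential estimates and tests in optional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optional regression models in which nothing is known about the noise except a bound on its quadratic characteristic. When the observed information grows continuously, Wiener noise is shown to be exactly least favourable under quadratic loss: every estimator based on one normal observation has a sequential counterpart with the same mean and no larger variance, whatever the noise. This yields a single estimator whose tails are at most $7.2$ times the normal tails at all levels, and tests whose errors are at most twice the Gaussian ones. For one-sided hypotheses the minimax error is found exactly for weak signals, and lies between $1.14$ and $1.23$ times the Gaussian error for strong signals. For non-random information with left and right jumps, we identify the least favourable noise in the two-point problem.
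\end{abstract}

\section{Introduction}
Martingale methods allow regression problems to be treated with very little knowledge of the errors. Sequential least squares (LS) estimation is a good example. One observes until the information reaches a level $H$, and a bound $\xi$ on the intensity of the noise then gives an unbiased estimate with variance at most $\xi/H$ (see \cite{MN}, \cite{GK}). For Wiener noise this estimate is exactly normal \cite{Nov}, so all the theory of the normal mean applies to it. For general noise only the mean and the variance bound survive.

Abdelghani, Melnikov and Pak \cite{AMP} carried the method over to optional semimartingales, whose paths may jump on both sides of a time point (see \cite{AM} for the calculus of such processes). They give two applications. The first is a test justified by Chebyshev's inequality, with error of order $1/H$. The second is a plug-in estimator for a non-linear model, whose bias they write as a Gaussian integral. That formula does not hold for general noise (see Example \ref{exnon}), but it suggests a question. \emph{Are there other statistics, computed from the same observations, for which the Gaussian formulas are valid under every noise?}

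We first answer this question for means and variances. If the information process is continuous, as in the risk, Ornstein--Uhlenbeck and Gaussian examples of \cite{AMP}, the answer is yes, without any asymptotics. The noise may have jumps, heavy tails and arbitrary dependence. Hence the minimax quadratic risk, for any function of the parameter over any set, equals its Gaussian value. Our statistics are limits of $U$-statistics, and the tools behind them are classical: the variance formula of \cite{H48}, the link with Hermite polynomials \cite{RV}, the isometry for iterated integrals of martingales with $\langle M\rangle_t=t$ (see \cite{Em}), and the replacement of variables in multilinear polynomials (see \cite{MOO}). We have not found the resulting comparison of statistical models in the literature.

We then turn to error probabilities. For independent observations with finite variance, Catoni \cite{Cat} and Lee and Valiant \cite{LV} obtained deviation bounds of the form $\exp\{-(1-o(1))x^2/2\}$, for estimators tuned to the level $x$. Estimators serving many levels at once are studied in \cite{DLLO}. Martingale versions of Catoni's method appear in \cite{WR}, and related exponential bounds in continuous time in \cite{HRMS}. These are bounds of Chernoff type, and they miss the factor $1/x$ in the normal tail. For continuous information we recover the normal tail itself, up to an absolute constant, with one estimator for all $x$. We also show that the constant cannot be $1$.

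Section 2 describes the model and contains three lemmas. The comparison theorem is proved in Section 3. Section 4 deals with deviations and hypothesis testing. Section 5 treats information processes with jumps and gives examples.

\section{Regression model and auxiliary results}
On a stochastic basis $(\Omega,\mathcal F,\mathbf F,\Prob)$, which need not satisfy the usual conditions, consider the model of \cite{AMP}:
\begin{equation}\label{model}
X_t=f\circ a_t\,\theta+M_t,\qquad
f\circ a_t=\int_{]0,t]}f^r_s\,da^r_s+\int_{[0,t[}f^g_s\,da^g_{s+}.
\end{equation}
Here $a$ is increasing and strongly predictable, $f^r$ is predictable, $f^g$ is optional, and $M$ is an optional locally square integrable martingale. The information process $F=f^2\circ a$ is finite. We assume that
\begin{equation}\label{A}
\frac{d\langle M\rangle_t}{da_t}\le\xi\quad\text{for a known constant }\xi>0,
\end{equation}
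and, until Section 5, that
\begin{equation}\label{B}
F\text{ has continuous paths},\qquad F_\infty=\infty\ \text{ a.s.}
\end{equation}
Let $\mathcal K$ be the class of all such models, with $\xi$ fixed. The laws of $f$, $a$ and $M$ may depend on $\theta$ in any way. Condition \eqref{B} does not exclude left or right jumps of $M$.

For $h>0$ put
$$\tau_h=\inf\{t:F_t\ge h\},\qquad S_h=f\circ X_{\tau_h},\qquad \hat\theta_h=S_h/h,$$
and let $\tau_0=S_0=0$. Then $\hat\theta_h$ is the sequential LS-estimator. (In \cite{AMP} its integrand is printed as $f^2$ in place of $f$. The correction for overshoot used there is not needed under \eqref{B}.)

Fix $H>0$ and put $\sigma=\sqrt{\xi/H}$. A \emph{statistic} is a Borel function of countably many $\hat\theta_h$, $h\le H$. The function may depend on $\xi$ and $H$, but not on the model. In lower bounds we allow all procedures, possibly randomized, based on the paths of $X,f,a$ up to $\tau_H$. Throughout, $Z$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

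Multiplying $X$ by $c>0$ and $a$ by $c'>0$ turns $(\theta,\xi,H)$ into $(c\theta/c',c^2\xi/c',c'H)$. We use this to normalize constants in the proofs.

\begin{lemma}\label{incr}
For $0\le h<h'$,
$$\E(S_{h'}-S_h\mid\mathcal F_{\tau_h})=\theta(h'-h),\qquad
\Var(S_{h'}-S_h\mid\mathcal F_{\tau_h})\le\xi(h'-h).$$
Equality holds if it holds in \eqref{A}.
\end{lemma}
\begin{proof}
By \eqref{B}, $\{\tau_h\le t\}=\{F_t\ge h\}$. So $\tau_h$ is an a.s. finite stopping time, and $F_{\tau_h}=h$. We have $f\circ X=\theta F+N$, where $N=f\circ M$ and $d\langle N\rangle\le\xi\,dF$. Stopped at $\tau_{h'}$, the process $N$ has a bounded characteristic and is therefore a square integrable optional martingale. Apply optional sampling (see \cite{AM}) to $N$ and to $N^2-\langle N\rangle$.
\end{proof}

Call a polynomial \emph{multi-affine} if it has degree at most one in each variable.

\begin{lemma}\label{multi}
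Let $y_1,\dots,y_n$ be adapted to a filtration $(\mathcal H_i)$, with
$$\E(y_i\mid\mathcal H_{i-1})=m_i,\qquad \Var(y_i\mid\mathcal H_{i-1})\le v_i,$$
where $m_i,v_i$ are constants. Let $z_1,\dots,z_n$ be independent, with means $m_i$ and variances $v_i$. Then every multi-affine $Q$ satisfies
$$\E Q(y)=\E Q(z),\qquad \E Q(y)^2\le\E Q(z)^2,$$
with equality if the conditional variances equal $v_i$.
\end{lemma}
\begin{proof}
Write $Q=Q'+Q''\cdot(y_n-m_n)$, where $Q',Q''$ are multi-affine in the first $n-1$ variables. By induction $Q'(y)$ and $Q''(y)$ are square integrable. Conditioning on $\mathcal H_{n-1}$ gives
$$\E Q(y)=\E Q'(y),\qquad \E Q(y)^2\le\E Q'(y)^2+v_n\E Q''(y)^2.$$
For $z$ both relations are equalities. Now apply the induction hypothesis to $Q'$ and $Q''$.
\end{proof}

Let $\xi=H=1$, and write $\|g\|_\theta^2=\E g(\theta+Z)^2$. For a polynomial $g$ put $m(u)=\E g(u+Z)=\sum_kc_ku^k$. For $n\ge\max(1,\deg g)$ define
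\begin{equation}\label{Qn}
Q_n(y)=\sum_kc_k\binom nk^{-1}e_k(y_1,\dots,y_n),
\end{equation}
where $e_k$ is the $k$-th elementary symmetric polynomial. Let $T_ng$ be the value of $Q_n$ at $y_i=n(S_{i/n}-S_{(i-1)/n})$, $1\le i\le n$.

\begin{lemma}\label{poly}
In every model of $\mathcal K$, the statistics $T_{2^j}g$ converge a.s. and in $L^2$ as $j\to\infty$. The limit $\hat g$ is linear in $g$, and
$$\E\hat g=\E g(\theta+Z),\qquad \E\hat g^2\le\|g\|_\theta^2.$$
Equality holds if it holds in \eqref{A}.
\end{lemma}
\begin{proof}
The polynomial $Q_n$ is the only symmetric multi-affine polynomial with $Q_n(u,\dots,u)=m(u)$. Hence, by Taylor's formula, for every $\theta$
$$Q_n(y)=\sum_k\frac{m^{(k)}(\theta)}{k!}\binom nk^{-1}e_k(y_1-\theta,\dots,y_n-\theta).$$

Consider first the Wiener model $S_h=\theta h+W_h$. Here the $y_i$ are independent $N(\theta,n)$ variables. So $\E T_ng=m(\theta)$ and
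\begin{equation}\label{second}
\E(T_ng)^2=\sum_k\frac{m^{(k)}(\theta)^2}{k!}\,\frac{n^k}{n(n-1)\cdots(n-k+1)}=\|g\|^2_\theta+O(1/n).
\end{equation}
The last step is Parseval's identity for the Hermite polynomials $\mathrm{He}_k$, since $m^{(k)}(\theta)=\E g(\theta+Z)\mathrm{He}_k(Z)$. As $S_1$ is complete and sufficient, $\E(T_ng\mid S_1)=g(S_1)$. With \eqref{second} this gives $\E(T_ng-g(S_1))^2=O(1/n)$, and therefore
\begin{equation}\label{cauchy}
\E(T_{2n}g-T_ng)^2=O(1/n).
\end{equation}

Now take any model of $\mathcal K$. Each variable $y_i$ at level $n$ is the average of two variables at level $2n$, and these pairs are disjoint. So $T_{2n}g-T_ng$ is multi-affine in the variables at level $2n$. By Lemmas \ref{incr} and \ref{multi}, \eqref{cauchy} remains true, which gives both kinds of convergence along $n=2^j$. The same lemmas show that $\E T_ng=m(\theta)$ and that $\E(T_ng)^2$ is at most the value in \eqref{second}, with equality in the stated case. It remains to pass to the limit.
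\end{proof}

\section{Comparison with the Gaussian model}
In this section we show that every square integrable estimator in the normal model can be reproduced in the whole class $\mathcal K$. For a Borel function $g$ put
$$\Theta_g=\{\theta:\E g(\theta+\sigma Z)^2<\infty\}.$$

\begin{theorem}\label{transfer}
For every Borel function $g$ there is a statistic $\hat g$ such that, in every model of $\mathcal K$ with $\theta\in\Theta_g$,
\begin{equation}\label{main}
\E\hat g=\E g(\theta+\sigma Z),\qquad \Var\,\hat g\le\Var\, g(\theta+\sigma Z).
\end{equation}
Equality holds if it holds in \eqref{A}. In each model, $g\mapsto\hat g$ defines a linear contraction $T:L^2(N(\theta,\sigma^2))\to L^2(\Prob)$ with $T1=1$.
\end{theorem}
\begin{proof}
Let $\xi=H=1$. Recall that polynomials are dense in $L^2(\mu)$ if $\int e^{|x|}\mu(dx)<\infty$. So in each model the map of Lemma \ref{poly} extends uniquely to a linear contraction $T$. It preserves means, and it is an isometry if \eqref{A} is an equality. We must represent $Tg$ by a statistic that does not depend on the model.

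For $l\le\theta\le u$ we have
$$\varphi(x-\theta)\le\varphi(x)(e^{lx}+e^{ux})\le C_{l,u}\big(\varphi(x-l)+\varphi(x-u)\big).$$
Hence $\Theta_g$ is an interval, which we may assume non-empty. Write it as an increasing union of compact intervals $[l_k,u_k]$. By the same inequality and the density of polynomials, there are polynomials $g_k$ with
$$\|g-g_k\|_\theta\le2^{-k}\quad\text{for all }\theta\in[l_k,u_k].$$
Put $\hat g=\lim_k\hat g_k$. Here and in Lemma \ref{poly}, we assign the value $0$ where there is no finite limit. Then $\hat g$ is a statistic. In any model with $\theta\in\Theta_g$ we have $\E(\hat g_k-Tg)^2\le4^{-k}$ for large $k$. So $\hat g=Tg$ a.s., and \eqref{main} follows.
\end{proof}

\begin{theorem}\label{minimax}
Let $\Theta\subseteq\mathbb R$, $\psi:\Theta\to\mathbb R$ and $r:\Theta\to[0,\infty)$ be arbitrary. The following are equivalent.
\begin{itemize}
\item[(i)] Some estimator $U$ satisfies $\E(U-\psi(\theta))^2\le r(\theta)$ in every model of $\mathcal K$ with $\theta\in\Theta$.
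\item[(ii)] Some Borel function $g$ satisfies $\E(g(\theta+\sigma Z)-\psi(\theta))^2\le r(\theta)$ for all $\theta\in\Theta$.
\end{itemize}
In particular, the two problems have the same minimax quadratic risk.
\end{theorem}
\begin{proof}
Given (ii), take $U=\hat g$. Given (i), consider the model $X_t=\theta t+\sqrt\xi\,W_t$. The statistic $X_H/H\sim N(\theta,\sigma^2)$ is sufficient there, and $g(X_H/H)=\E(U\mid X_H)$ satisfies (ii) by Jensen's inequality.
\end{proof}

\begin{remark}
For $\Theta=\mathbb R$, $\psi(\theta)=\theta$ and $r=\sigma^2$, this is the usual guaranteed accuracy of $\hat\theta_H$. The new cases are those that call for a non-linear $g$, such as a bounded or discrete set $\Theta$.
\end{remark}

\section{Sequential estimators and tests with Gaussian errors}
The estimator $\hat\theta_H$ itself can have heavy tails. Let $\xi=H=1$, $f=1$, $a_t=t$ and $x\ge1$. If $M$ is a compensated Poisson process with jumps $2x$ and intensity $1/(4x^2)$, then
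$$\Prob\{\hat\theta_H-\theta>x\}\ge1-e^{-1/(4x^2)}.$$
So Chebyshev's inequality gives the right order for it, and a different estimator is needed.

For rational $s$, let $R(s)$ be the statistic of Theorem \ref{transfer} for $g(z)=|z-s|$. If $R$ extends to a continuous function on $\mathbb R$ that tends to $+\infty$ at both ends, let $\theta^*_H$ be its smallest point of minimum. Otherwise put $\theta^*_H=0$. This defines a statistic.

\begin{theorem}\label{tails}
In every model of $\mathcal K$ and for all $x\ge0$,
$$\Prob\{\theta^*_H-\theta>\sigma x\}\le C\,\Phi(-x),\qquad
\Prob\{\theta^*_H-\theta<-\sigma x\}\le C\,\Phi(-x),$$
where $C=2+4\sqrt{8\pi/15}<7.2$.
\end{theorem}
\begin{proof}
Let $\xi=H=1$ and fix a model. The process $G_u=TI_{]u,\infty[}$ is continuous in $L^2$, so we may take a jointly measurable version. We have $|z-s|-|z|=\int_0^s(1-2I_{\{z>u\}})\,du$, and the bounded operator $T$ commutes with this integral. Thus a.s., for all rational $s$,
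\begin{equation}\label{R}
R(s)-R(0)=\int_0^s(1-2G_u)\,du .
\end{equation}
Since $\E G_u^2\le\Phi(\theta-u)$ and $\E(1-G_u)^2\le\Phi(u-\theta)$, the integrals $\int_0^\infty|G_u|\,du$ and $\int_{-\infty}^0|1-G_u|\,du$ are a.s. finite. Hence $R$ a.s. has the required extension, and \eqref{R} holds for all real $s$.

Put $c=\theta+x$, $q=\Phi(-x)$ and
$$A(s)=\frac1s\int_0^sG_{c+u}\,du,\qquad s>0.$$
If $\theta_H^*=c+s$ with $s>0$, then $R(c+s)\le R(c)$, that is, $A(s)\ge1/2$. Therefore
\begin{equation}\label{cheb}
\Prob\{\theta^*_H>c\}\le4\,\E\sup_{s>0}A(s)^2 .
\end{equation}

The function $A$ is locally absolutely continuous, with $A'(s)=(G_{c+s}-A(s))/s$ a.e. In terms of $y=z-c$, the variables $A(s)$ and $A'(s)$ are the images under $T$ of
$$\min(1,y/s)I_{\{y>0\}}\qquad\text{and}\qquad-ys^{-2}I_{\{0<y\le s\}}.$$
Let $\eta$ have the law of $Z-x$ given $Z>x$. As $T$ is a contraction,
$$\E A(s)^2\le q\,\E\min(1,\eta/s)^2,\qquad \E A'(s)^2\le qs^{-4}\,\E\eta^2I_{\{\eta\le s\}}.$$
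Integrating in $s$, we get
\begin{equation}\label{weights}
\int_0^\infty s^{-1/2}\E A(s)^2ds\le\frac83\,q\,\E\eta^{1/2},\qquad
\int_0^\infty s^{1/2}\E A'(s)^2ds\le\frac25\,q\,\E\eta^{-1/2}.
\end{equation}

The function $\Lambda(y)=-\log\Prob\{\eta>y\}$ is convex, because the normal tail is log-concave, and $\Lambda(0)=0$. So $\Lambda(y_1)/\Lambda(y_2)\ge y_1/y_2$ for $y_1\ge y_2>0$. Moreover, $\Lambda(\eta)$ is standard exponential, and $r^{1/2}+r^{-1/2}$ increases for $r\ge1$. Taking independent copies $\eta_1,\eta_2$ and comparing them with $\Lambda(\eta_1),\Lambda(\eta_2)$, we obtain
$$\E\eta^{1/2}\,\E\eta^{-1/2}
=\frac12\E\Big(\sqrt{\eta_1/\eta_2}+\sqrt{\eta_2/\eta_1}\Big)
\le\Gamma(3/2)\Gamma(1/2)=\frac\pi2 .$$
By \eqref{weights} and the Cauchy--Schwarz inequality, $\E\int_0^\infty|AA'|\,ds\le q\sqrt{8\pi/15}$.

Finally, for $0<\epsilon\le s\le K$, integrating $(A^2)'$ from both ends gives
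$$A(s)^2\le\frac{A(\epsilon)^2+A(K)^2}2+\int_0^\infty|AA'|\,du .$$
Here $\E A(\epsilon)^2\le q$, and $\E A(K)^2\to0$ as $K\to\infty$. By monotone convergence,
$$\E\sup_{s>0}A(s)^2\le q\big(1/2+\sqrt{8\pi/15}\big).$$
With \eqref{cheb} this proves the first bound. For the second, take $c=\theta-x$ and replace $G_{c+u}$ by $1-G_{c-u}$.
\end{proof}

We pass to hypothesis testing. A test is a variable $\phi\in[0,1]$, the probability of rejecting the null hypothesis. We use the following consequence of the inequality $2u^2+2(1-u)^2\ge1$:
\begin{equation}\label{round}
\phi=\min(1,2u^2)\quad\Longrightarrow\quad\phi\le2u^2,\qquad1-\phi\le2(1-u)^2 .
\end{equation}

\begin{theorem}\label{tests}
For every Borel set $B$ there is a test $\phi$ such that, in every model of $\mathcal K$,
$$\E\phi\le2\,\Prob\{\theta+\sigma Z\in B\},\qquad\E(1-\phi)\le2\,\Prob\{\theta+\sigma Z\notin B\}.$$
In particular, let $\delta>0$, $0<\epsilon<1/2$ and $z_\epsilon=-\Phi^{-1}(\epsilon)$. The hypotheses $\theta=0$ and $|\theta|\ge\delta$ can be distinguished over $\mathcal K$ with both errors at most $\epsilon$ if $H\ge4\xi\delta^{-2}z_{\epsilon/4}^2$. This is impossible if $H<4\xi\delta^{-2}z_\epsilon^2$.
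\end{theorem}
\begin{proof}
Apply \eqref{round} to $u=\hat g$ with $g=I_B$, and use Theorem \ref{transfer}. For $B=\{z:|z|\ge\delta/2\}$ both errors are at most $4\Phi(-\delta/(2\sigma))$. In the Wiener model, the Neyman--Pearson lemma shows that the error at $\theta=0$ or at $\theta=\delta$ is at least $\Phi(-\delta/(2\sigma))$.
\end{proof}

Since $e^{z^2/2}\Phi(-z)$ decreases, the two thresholds differ by at most $8\xi\delta^{-2}\log4$, whatever $\epsilon$ is. The sufficient level in \cite[Theorem 4.2]{AMP} is $4\xi\delta^{-2}\epsilon^{-1}$. For $\epsilon=10^{-3}$, the factor $1000$ is thus replaced by about $12.1$.

It matters here that $\xi$ is known, whereas \cite{AMP} also allows a random $\xi$ with known mean. In that setting the order $1/H$ cannot be improved. Indeed, for large $H$ let $M=\sqrt\xi\,W$, where $\xi$ is independent of $W$ and takes the values $0$ and $\delta^2H$. Then every test has an error of at least $\Phi(-1/2)\,\E\xi/(\delta^2H)$.

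For one-sided hypotheses we can say much more precisely what it costs not to know the noise. For $c\in[0,1]$ and $t\ge0$ put
$$\alpha_t(c)=(1-c)e^{-c^2t},\qquad\beta_t(c)=c\,e^{-(1-c)^2t}.$$
The function $\alpha_t$ is a decreasing homeomorphism of $[0,1]$.

\begin{lemma}\label{update}
Let $0\le t\le2$, $c\in[0,1]$ and $J\in\mathbb R$. Put $u=(1+cJ)^+$ and $v=(1-(1-c)J)^+$, and define $c'$ by $\alpha_t(c')=\min\{1,\alpha_t(c)u^2\}$. Then $\beta_t(c')\le\beta_t(c)v^2$.
\end{lemma}
\begin{proof}
We may assume that $c'>0$, so that $\alpha_t(c')=\alpha_t(c)u^2$. Hoeffding's lemma \cite{H63} states that $(1-c)e^{-\lambda c}+ce^{\lambda(1-c)}\le e^{\lambda^2/8}$ for all real $\lambda$. With $k=c'-c$ and $\lambda=2kt$ it gives
$$(1-c)e^{(c^2-c'^2)t}+c\,e^{((1-c)^2-(1-c')^2)t}\le e^{-k^2t+k^2t^2/2}\le1 .$$
Also $(1-c)u+cv\ge1$. By the Cauchy--Schwarz inequality,
$$1\le\alpha_t(c)u^2e^{c'^2t}+\beta_t(c)v^2e^{(1-c')^2t}.$$
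The first term on the right equals $1-c'$, and the claim follows.
\end{proof}

Let $D=\delta^2H/\xi$. Denote by $p(D)$ the infimum, over tests of $\theta\le0$ against $\theta\ge\delta$, of the largest error probability over $\mathcal K$. For Wiener noise alone the corresponding value is $p_0(D)=\Phi(-\sqrt D/2)$.

\begin{theorem}\label{price}
\begin{itemize}
\item[(i)] For all $D>0$, we have $p_0(D)\le p(D)\le\frac\pi2\,p_0(D)$.
\item[(ii)] The equality $p(D)=\frac12e^{-D/4}$ holds if and only if $D\le2$.
\item[(iii)] As $D\to\infty$,
$$1.14<\liminf\frac{p(D)}{p_0(D)}\le\limsup\frac{p(D)}{p_0(D)}\le\frac\pi2e^{-1/4}<1.23 .$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $\xi=\delta=1$, so that $H=D$. In the Wiener model observed up to time $s$, the likelihood ratio of $\theta=1$ to $\theta=0$ is $L=e^\ell$, where $\ell=s(\hat\theta_s-1/2)$. Write $\E_0$ for the expectation in this model at $\theta=0$. For Borel $w\ge0$,
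\begin{equation}\label{tilt}
\E_0\,e^{\ell/2}w(\ell)=e^{-s/8}\,\E w(\sqrt s\,Z).
\end{equation}

\emph{Step 1: proof of (i).} Apply Theorem \ref{transfer} at level $s$ to $g=L/(1+L)$, an increasing function of $\hat\theta_s$. By monotonicity and symmetry, $\E\hat g^2\le b(s)$ for $\theta\le0$ and $\E(1-\hat g)^2\le b(s)$ for $\theta\ge1$, where
\begin{equation}\label{b}
b(s)=\frac12\E_0\frac L{1+L}=\frac14e^{-s/8}\,\E\sech(\sqrt s\,Z/2).
\end{equation}
For $s=0$ this holds with $\hat g=1/2$. By \eqref{round}, $p(D)\le2b(D)$. On the other hand, \eqref{tilt} with $s=D$ gives
$$2p_0(D)=\E_0\min(1,L)=e^{-D/8}\,\E e^{-\sqrt D|Z|/2}.$$
The function $\frac\pi2e^{-|x|/2}-\sech(x/2)$ has integral zero. It is positive on a symmetric interval and negative outside it. So its integral against any centred normal density is non-negative, and $2b(D)\le\frac\pi2p_0(D)$. The lower bound holds because the Wiener model belongs to $\mathcal K$.

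\emph{Step 2: a better test.} Let $t=\min(D,2)$, $s=D-t$ and $h=t/n$. Take $\hat g$ from Step 1 at level $s$. Lemma \ref{update} with $c=1/2$ and $J=4\hat g-2$ gives a statistic $c_0$ with
$$\alpha_t(c_0)\le2e^{-t/4}\hat g^2,\qquad\beta_t(c_0)\le2e^{-t/4}(1-\hat g)^2.$$
For $i=1,\dots,n$, obtain $c_i$ from $c=c_{i-1}$ by the same lemma, with $t-ih$ in place of $t$ and
$$J=S_{s+ih}-S_{s+(i-1)h}-ch .$$
Let $\theta\le0$. By Lemma \ref{incr}, $1+cJ$ has conditional mean at most $1-c^2h$ and conditional variance at most $c^2h$. So the conditional mean of $u^2$ is at most
$$(1-c^2h)^2+c^2h\le e^{-c^2h+h^2}.$$
It follows that $\E\alpha_{t-ih}(c_i)\le e^{h^2}\E\alpha_{t-(i-1)h}(c_{i-1})$. For $\theta\ge1$ the same argument applies to $v$ and $\beta$, with $1-c$ in place of $c$.

Take $\phi=1-c_n$. Then $\phi=\alpha_0(c_n)$ and $1-\phi=\beta_0(c_n)$, so both errors are at most $2e^{t^2/n}e^{-t/4}b(s)$. Letting $n\to\infty$, we get
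\begin{equation}\label{upper}
p(D)\le2e^{-t/4}\,b(D-t),\qquad t=\min(D,2).
\end{equation}

\emph{Step 3: an unfavourable noise.} Now let $D=s+t$ with arbitrary $s\ge0$ and $t>0$. Take $f=1$, let $a$ be the time, and let $\theta\in\{0,1\}$. On $[0,s]$ use Wiener noise. Let $c$ be the point of $[0,1]$ nearest to $1/2-\ell/(2t)$. After time $s$ use compensated Poisson noise with jumps $1/(\theta-c)$ and intensity $(\theta-c)^2$, or zero noise if $c=\theta$. Both models belong to $\mathcal K$.

Given the past, with probability $e^{-(\theta-c)^2t}$ the path of $X$ on $[s,D]$ is a line of slope $c$. This line is the same for both values of $\theta$. Hence the sum of the two errors of any test is at least
$$\E_0\min\big\{e^{-c^2t},\,e^{\ell-(1-c)^2t}\big\}=\E_0\,e^{\ell/2}w_t(\ell),$$
where
$$w_t(x)=\begin{cases}e^{-t/4-x^2/(4t)},&|x|\le t,\\ e^{-|x|/2},&|x|>t.\end{cases}$$
By \eqref{tilt},
\begin{equation}\label{lower}
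p(D)\ge\tfrac12e^{-s/8}\,\E w_t(\sqrt s\,Z).
\end{equation}

\emph{Step 4: proof of (ii) and (iii).} For $D\le2$, both \eqref{upper} and \eqref{lower} with $s=0$ give $\frac12e^{-D/4}$. For $D>2$ choose $2<t<D$. Since $w_t(x)\ge e^{-t/4-x^2/(4t)}$ for all $x$,
$$p(D)\ge\tfrac12e^{-D/4}e^{s/8}\Big(1+\frac s{2t}\Big)^{-1/2}
\ge\tfrac12e^{-D/4}e^{s/8-s/(4t)}>\tfrac12e^{-D/4}.$$
This proves (ii).

For integrable $w$ we have $\sqrt{2\pi s}\,\E w(\sqrt sZ)\to\int w\,dx$ as $s\to\infty$. Also $p_0(D)\sim2e^{-D/8}/\sqrt{2\pi D}$. So \eqref{upper} gives the upper bound in (iii). From \eqref{lower} with $t=3$, the lower limit is at least
$$\frac{e^{3/8}}4\int w_3\,dx=\frac{e^{3/8}}4\Big[e^{-3/4}\sqrt{12\pi}\,\big(2\Phi(\sqrt{3/2})-1\big)+4e^{-3/2}\Big]=1.146\ldots,$$
which completes the proof.
\end{proof}

\begin{remark}
By (iii), Theorem \ref{minimax} fails for the zero-one loss. Likewise, no estimator satisfies Theorem \ref{tails} with $C=1.14$, even for large $x$ only. We have not determined the best constant in Theorem \ref{tails}, or the exact asymptotic ratio in (iii).
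\end{remark}

\section{Extensions and examples}
We now drop condition \eqref{B}. For a single observation the worst noise is known not to be Gaussian (see \cite{SV}), and pairs of two-point laws minimize several divergences under given means and variances (see \cite{NS}). The next theorem shows that such pairs, combined with a Wiener process, are least favourable for every non-random optional design. The comparison is close in spirit to the ``less noisy'' ordering of channels (see \cite{MP}).

Fix non-random $f$ and $a$, and observe \eqref{model} on $[0,t_0]$, where $F_{t_0}>0$. Let $\theta\in\{0,\delta\}$, and let $M$ be any noise satisfying \eqref{A}. Put $h_0=\delta^2F^c_{t_0}/\xi$, where $F^c$ is the continuous part of $F$. Let $h_1,h_2,\dots$ list, with repetitions, the non-zero numbers among
$$\delta^2(F_t-F_{t-})/\xi\quad(0<t\le t_0),\qquad\delta^2(F_{t+}-F_t)/\xi\quad(0\le t<t_0).$$
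With independent fair signs $\varepsilon_j$, independent of $Z$, define
\begin{equation}\label{bF}
b_F=\frac14e^{-h_0/8}\prod_{j\ge1}\Big(1+\frac{h_j}4\Big)^{-1/2}
\E\sech\Big(\frac{\sqrt{h_0}}2Z+\sum_{j\ge1}\varepsilon_j\arsinh\frac{\sqrt{h_j}}2\Big).
\end{equation}

\begin{theorem}\label{jumps}
In this problem the minimax quadratic risk equals $\delta^2b_F$, and the minimax error of testing $\theta=0$ against $\theta=\delta$ lies in $[b_F,2b_F]$. The minimax quadratic risk equals its value for Gaussian noise with $d\langle M\rangle=\xi\,da$ if and only if $F$ is continuous on $[0,t_0]$.
\end{theorem}
\begin{proof}
Let $\xi=\delta=1$. For two densities $q_0,q_1$ and the uniform prior, the Bayes quadratic risk is
\begin{equation}\label{bayes}
\frac12\int\frac{q_0q_1}{q_0+q_1}=\frac14\int\sqrt{q_0q_1}\,\sech\Big(\frac12\log\frac{q_1}{q_0}\Big).
\end{equation}

\emph{Upper bounds.} Given $\epsilon>0$, choose a finite partition of $[0,t_0]$ such that $F$ increases by at most $\epsilon$ on each of its open intervals. Treat these intervals, and the left and right jumps at the partition points, as successive cells. Discard the cells on which $F$ does not increase. The cells with increment above $\epsilon$ are then exactly the jumps above $\epsilon$.

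Let $k_i$ and $\Delta_i$ be the increments of $F$ and $f\circ X$ over cell $i$. Given the past, $\Delta_i$ has mean $\theta k_i$ and variance at most $k_i$. This follows as in Lemma \ref{incr}, taking $L^2$ limits for the instants $t-$ and $t+$. Put
\begin{equation}\label{signs}
y_i=\frac{\Delta_i-k_i/2}{\sqrt{k_i+k_i^2/4}},\qquad r_i=\sqrt{\frac{k_i}{4+k_i}} .
\end{equation}
Then $y_i$ has conditional mean $(2\theta-1)r_i$ and conditional variance at most $1-r_i^2$. These are the mean and the variance of a variable $z_i$ with values $\pm1$.

Take the $z_i$ independent. Let $Q$ be the multi-affine polynomial that equals the posterior probability of $\theta=1$ given $z$ on $\{-1,1\}^n$. By symmetry, $Q(z)$ has the same risk at both values of $\theta$. By Lemma \ref{multi} and \eqref{bayes},
$$\E(Q(y)-\theta)^2\le\frac14\prod_i\Big(1+\frac{k_i}4\Big)^{-1/2}\E\sech\Big(\sum_i\varepsilon_i\arsinh\frac{\sqrt{k_i}}2\Big).$$
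As $\epsilon\to0$, the sum of those $k_i$ that do not exceed $\epsilon$ tends to $h_0$. By Lindeberg's theorem the right side tends to $b_F$. This bounds the quadratic risk, and \eqref{round} bounds the error of testing.

\emph{Lower bounds.} Take $M^c_t=W_{a^c_t}$. At each left or right jump of $F$, add an independent centred jump to $M$, chosen so that the variable \eqref{signs} of that jump is a sign with mean $(2\theta-1)r_i$. The variance of this jump equals the corresponding jump of $a$. So the series converges in $L^2$ and defines an optional martingale satisfying \eqref{A}.

The path of $X$ is the same function, for both values of $\theta$, of the signs and of the process $\theta f\circ a^c+M^c$. Given this process and the first $n$ signs, the Bayes risk is the expression \eqref{bF} restricted to $j\le n$, by \eqref{bayes} and \eqref{tilt}. By martingale convergence, the Bayes risk given all the signs is $b_F$. The Bayes error of testing is $\frac12\int\min(q_0,q_1)$, which is at least \eqref{bayes}. This proves both lower bounds.

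\emph{The last assertion.} For continuous $F$, \eqref{bF} coincides with the Gaussian value \eqref{b}. Otherwise, keep the two-point noise at one jump and use Gaussian noise elsewhere. The Bayes risk $b'$ of this model is at most the minimax risk $b_F$. Its Bayes rule is an affine function of the sign, with non-zero slope. Replace the sign by a normal variable with the same mean and variance. The model becomes Gaussian, and the risk of the rule is still $b'$. But the rule now leaves $[0,1]$ with positive probability, so truncation strictly improves it. Hence the Gaussian Bayes risk, which by symmetry is the Gaussian minimax risk, is less than $b_F$.
\end{proof}

If all the information arrives in one jump, then $b_F=1/(4+h_1)$. So Theorems \ref{transfer}, \ref{tails} and \ref{tests} cannot hold without a restriction such as \eqref{B}. We conclude with three examples.

\begin{example}\label{exnon}\textbf{Non-linear dependence on the parameter.}
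Let $X_t=f\circ a_t\,\gamma(\theta)+M_t$, where $\gamma$ is a homeomorphism of $\mathbb R$, and assume \eqref{A} and \eqref{B}. The bias of the plug-in estimator of \cite[Section 5]{AMP} is in general not a Gaussian integral. For $\gamma^{-1}(z)=z^3$, for instance, it involves the third moment of the noise. By Theorem \ref{transfer}, the statistic $\hat g$ with $g=\gamma^{-1}$ does satisfy
\begin{align*}
\E(\hat g-\theta)&=\int\big[\gamma^{-1}(\gamma(\theta)+\sigma y)-\theta\big]\varphi(y)\,dy,\\
\E(\hat g-\theta)^2&\le\int\big[\gamma^{-1}(\gamma(\theta)+\sigma y)-\theta\big]^2\varphi(y)\,dy,
\end{align*}
whenever the last integral is finite.

For $\gamma(\theta)=\sqrt\theta$, $\theta\ge0$, the choice $g(z)=z^2-\sigma^2$ gives an unbiased estimator with variance at most $4\theta\sigma^2+2\sigma^4$. The plug-in estimator can have infinite variance in this case.
\end{example}

\begin{example}\textbf{Risk process with left and right jumps.}
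As in \cite[Example 5.2]{AMP}, let
$$X_t=ct+\sigma_0W_t-\alpha N^r_t+\beta N^g_t .$$
Here $\alpha,\beta>0$, and $N^r,N^g$ are right- and left-continuous Poisson processes with intensities $\lambda^r,\lambda^g>0$, independent of each other and of $W$. Then $\theta=c-\alpha\lambda^r+\beta\lambda^g$, $F_t=t$, and any $\xi\ge\sigma_0^2+\alpha^2\lambda^r+\beta^2\lambda^g$ satisfies \eqref{A}. Let $V=c+\sigma_0W_H/H$, which is obtained from $X_H/H$ by removing the jumps. Then
$$\hat g=\Big(1-\frac\alpha H\frac d{dz}\Big)^{N^r_H}\Big(1+\frac\beta H\frac d{dz}\Big)^{N^g_H}
\E g\Big(z+\sqrt{(\xi-\sigma_0^2)/H}\,Z\Big)\Big|_{z=V}.$$
Indeed, along dyadic partitions of $[0,H]$, the products $\prod_i(1+u\Delta_iX/H)$ converge a.s., locally uniformly in $u\in\mathbb C$, to
$$e^{uV-u^2\sigma_0^2/(2H)}(1-\alpha u/H)^{N^r_H}(1+\beta u/H)^{N^g_H}.$$
Comparing coefficients with \eqref{Qn} gives the formula for polynomials. For each path, its right side is continuous in $g\in L^2(N(\theta,\sigma^2))$, so it holds for all such $g$.
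\end{example}

\begin{example}\textbf{Discrete time with random regressors.}
Let $x_k=f_k\theta+\eta_k$, where $f_k\ne0$ is predictable, $\sum f_k^2=\infty$ a.s., and the $\eta_k$ are martingale differences with conditional variances at most $\xi$. Suppose that $|\theta|\le K$ for a known $K>0$, and put $\lambda_k=f_k^{-2}+K^2/\xi$.

Using external randomization, build a step process that at stage $k$ waits an exponential time with rate $\lambda_k$ and then jumps by $x_k/(f_k\lambda_k)$. It does not explode, since $\sum\lambda_k^{-1}=\infty$. Its compensator is $\theta t$, and the characteristic of its martingale part has density at most
$$(\theta^2+\xi f_k^{-2})/\lambda_k\le\xi .$$
It is therefore a model of $\mathcal K$, and the estimators and tests of Sections 3 and 4 keep their guarantees for $|\theta|\le K$. For $f_k=1$, the number of observations used is Poisson with mean $H(1+K^2/\xi)$.
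\end{example}

\end{document}
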